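# Universal Isotropic Spherical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rotation-equivariant networks on the sphere, including spherical Fourier neural operators, carry only scalar features, which forces their filters to be *isotropic*. This is commonly believed to limit their expressive power, and whether depth can compensate for it has remained open. We settle the question. Isotropic networks on the sphere $\mathbb S^d$ approximate every continuous $O(d+1)$-equivariant operator if and only if $d\le 4$. On the ordinary sphere, four hidden layers are enough. For $d\ge5$, there are two non-congruent spherical harmonics of degree four that no isotropic network can tell apart, although universality survives on an open dense set of signals. For compactly supported signals on $\mathbb R^n$, $n\ge2$, networks with radial filters are likewise universal if and only if $n\le5$. The proof starts from the approach of Keriven and Peyré to graph networks, which reduces equivariant universality to two separation properties of an algebra of operators. We derive both properties from a rigidity theorem for Riemannian submersions.

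## 1 Introduction

Signals on the sphere are the basic data of weather prediction, cosmology and omnidirectional vision, and networks that process them are often required to commute with rotations. The cheapest way to achieve this is to let every hidden feature be a scalar function on the sphere. The linear layers are then convolutions with *isotropic* (or zonal) filters, which depend only on the distance between two points. This is the design of the spherical CNN of Esteves et al. (2018), of DeepSphere (Defferrard et al., 2020), and of the layers of the spherical Fourier neural operator (Bonev et al., 2023).

An isotropic filter cannot sense directions. The expected loss of expressive power has motivated costlier architectures, whose features live on the rotation group (Cohen et al., 2018) or carry a spin (Esteves et al., 2020). However, Defferrard et al. (2020) found no such loss in their experiments. They suggested, as one possible explanation, that a larger network compensates for its restricted filters. In mathematical terms, the question is whether isotropic networks are universal among equivariant maps. They commute with reflections as well as rotations, so the relevant group is the full orthogonal group. To our knowledge the question has not been answered, even on $\mathbb S^2$.

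Keriven and Peyré (2019) proved the universality of equivariant *graph* networks by viewing equivariant maps as an algebra for the pointwise product of their outputs. Density then follows from two conditions: *separability* of non-isomorphic inputs, and *self-separability* of the nodes of one input that are not related by a symmetry. On graphs, they obtain these conditions from hidden tensors of high order. We carry their strategy over to spheres, and find that in low dimension both conditions already hold for scalar features.

**Outline and contribution.** Section 2 identifies the closure of isotropic networks on $\mathbb S^d$ for every $d$, and shows that it is reached with $d+2$ hidden layers (Theorem 1). Section 3 contains our main result: this closure is the whole space of continuous equivariant operators exactly when $d\le4$ (Theorem 3). The key step is a local rigidity statement (Theorem 4). Section 4 treats radial filters on $\mathbb R^n$ (Theorem 5). Complete proofs are given in the appendices.

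### 1.1 Previous works

**Universal equivariant networks.** Known results use hidden features richer than scalars. These include tensors of high order (Maron et al., 2019; Keriven and Peyré, 2019), the regular representation of a finite group (Ravanbakhsh, 2020), and representations of unbounded angular frequency (Yarotsky, 2022; Dym and Maron, 2021). Universality theorems for neural operators (Kovachki et al., 2021) allow terms that depend on the position, which break equivariance. The Stone–Weierstrass approach was developed by Azizian and Lelarge (2021) and Geerts and Reutter (2022) into a description of the closure of an architecture by its separating power. The work that remains in our setting is to compute that power.

**Scalar features on point clouds.** Message passing that uses only distances determines point clouds in the plane (Delle Rose et al., 2023), but not in $\mathbb R^3$ (Pozdnyakov and Ceriotti, 2022). Our networks compute features at every point of the domain, and the threshold turns out to be different.

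**Laplacian algebras.** Mendes and Radeschi (2020) showed that an algebra of polynomials stable under the Laplacian defines a partition of the sphere into equidistant submanifolds. Our passage from algebras to submersions follows their idea. We need a version that compares two algebras and uses a bounded number of layers. Low-dimensional equidistant foliations of spheres are known to be homogeneous (Cartan, 1939; Gromoll and Grove, 1988; Radeschi, 2012). Homogeneity of each foliation does not imply that two of them are congruent, and our counterexample comes from a homogeneous foliation. We therefore prove the congruence directly, with the classical tools of that literature.

### 1.2 Notations and definitions

**Signals and operators.** Fix $d\ge1$ and a number of channels $c\ge1$. Let $\mathbb S=\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere with its uniform probability measure, and let $\mathcal O=O(d+1)$. A signal is an element of $\mathcal U=C(\mathbb S,\mathbb R^c)$, and $(g\star u)(x)=u(g^{-1}x)$.

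Throughout, $\mathcal K\subset\mathcal U$ is compact for the uniform norm and stable under $\mathcal O$. Every compact set lies in such a set. An operator $f:\mathcal K\to C(\mathbb S)$ is *equivariant* if $f(g\star u)=g\star f(u)$. Continuous equivariant operators form a space $\mathcal C_{\rm eq}(\mathcal K)$, with norm $\sup_{u,x}|f(u)(x)|$. Invariant functions are the operators with constant outputs, and several output channels can be treated one at a time.

**Spherical harmonics.** Let $\mathrm{Pol}$ be the algebra of polynomial functions on $\mathbb S$. They are analytic, so $\mathrm{Pol}$ has no zero divisors. Let $\Pi_\ell$ be the projection onto the harmonics of degree $\ell$, let $\Delta$ be the Laplace–Beltrami operator, and set
$$\Gamma(a,b)=\langle\nabla a,\nabla b\rangle=\tfrac12\big(\Delta(ab)-a\Delta b-b\Delta a\big).$$
A *filter* is a bounded equivariant linear operator on $C(\mathbb S)$. Examples are the identity and the zonal convolutions $v\mapsto\int K(\langle\cdot,y\rangle)v(y)\,dy$. A filter is *band-limited* if it is a finite combination of the $\Pi_\ell$, or equivalently a convolution with a polynomial $K$. We use three standard facts.

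- **(H1)** Every filter acts as a scalar on the harmonics of each degree.
- **(H2)** On polynomials of bounded degree, $\Delta$ is a combination of the $\Pi_\ell$, and each $\Pi_\ell$ is a polynomial in $\Delta$.
- **(H3)** Convolutions with the normalized kernels $(1+t)^p$ tend to the identity as $p\to\infty$, uniformly on compact subsets of $C(\mathbb S)$.

**Isotropic networks.** Let $\rho$ be any continuous non-polynomial function. We study the networks
$$v_0=u,\qquad v_j=\rho(T_jv_{j-1}+b_j)\quad(1\le j\le L),\qquad f(u)=\langle w,v_L\rangle+b,\tag{1}$$
where $T_j$ is a matrix of filters, $b_j,w,b$ are constant, and the widths are arbitrary. Let $\mathcal N(\rho)$ be the set of all such networks. Let $\mathcal N_L(\rho)$ be the subset with $L$ hidden layers and band-limited filters only.

## 2 The case of arbitrary dimension

We multiply operators pointwise: $(ab)(u)=a(u)\,b(u)$. Let $\mathcal A_1$ be the unital algebra generated by the operators $u\mapsto\Pi_\ell u_i$. Let $\mathcal A_{j+1}$ be the algebra generated by the operators $\Pi_\ell\circ a$ with $a\in\mathcal A_j$. Each of these operators takes values in polynomials of bounded degree, so $\mathcal A_j\subset\mathcal A_{j+1}$. Set $\mathcal A=\bigcup_j\mathcal A_j$, and write
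$$(u,x)\sim(u',x')\quad\text{if}\quad a(u)(x)=a(u')(x')\ \text{ for all }a\in\mathcal A.$$

**Theorem 1.** *On $\mathcal K$, the classes $\mathcal N_{d+2}(\rho)$ and $\mathcal N(\rho)$ have the same closure. It consists of the continuous operators $f$ such that $f(u)(x)=f(u')(x')$ whenever $(u,x)\sim(u',x')$.*

**Comparison with graph networks.** The relation $\sim$ is a continuous analogue of color refinement. On graphs, refinement may need a number of rounds that grows with the number of nodes. Here the number of rounds is bounded in terms of the dimension alone.

### 2.1 Sketch of proof of Theorem 1

An operator is a function on the compact space $\mathcal K\times\mathbb S$ of pointed signals. We can therefore use the following form of the classical theorem, obtained by applying the usual one to a quotient space.

**Theorem 2 (Stone–Weierstrass).** *Let $X$ be a compact Hausdorff space and $A$ a unital subalgebra of $C(X,\mathbb R)$. A continuous function $f$ lies in the closure of $A$ if and only if $f(p)=f(p')$ for all points $p,p'$ that $A$ does not separate.*

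**Algebra of networks.** The first lemma, proved in Appendix A.1, replaces networks by the algebras above.

**Lemma 1.** *The closure of $\mathcal N_j(\rho)$ contains $\mathcal A_j$, and the closure of $\mathcal A$ contains $\mathcal N(\rho)$.*

It remains to show that $\mathcal A_{d+2}$ separates as much as $\mathcal A$ does.

**Pairs of features.** To compare two signals we work in $\mathrm{Pol}\times\mathrm{Pol}$, where all operations act componentwise. Given any unital subalgebra $P_1$, let $P_{j+1}$ be the algebra generated by $\bigcup_\ell\Pi_\ell P_j$. Set
$$P=\bigcup_jP_j,\qquad Z_j=\{(y,y'):a(y)=a'(y')\text{ for all }(a,a')\in P_j\}.$$
By (H2), $P_{j+1}$ contains $P_j$, $\Delta P_j$ and $\Gamma(P_j,P_j)$. Two signals $u,u'$ give such a sequence:
$$P_j=\{(a(u),a(u')):a\in\mathcal A_j\}.\tag{2}$$
At the cost of one layer, an indistinguishable pair of points can be moved anywhere (Appendix A.2).

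**Lemma 2.** *Let $(x,x')\in Z_{j+1}$. For every $y\in\mathbb S$ there is $y'$ such that $(y,y')\in Z_j$ and $\langle x',y'\rangle=\langle x,y\rangle$. The same holds with the two components exchanged.*

**Twin submersions.** Let $\pi,\pi'$ be smooth submersions into $\mathbb R^k$, defined near points $y,y'\in\mathbb S$, with $\pi(y)=\pi'(y')$. A pair of functions $(\varphi,\varphi')$ is *matched* if $\varphi=\psi\circ\pi$ near $y$ and $\varphi'=\psi\circ\pi'$ near $y'$, for one and the same smooth $\psi$. We call $\pi,\pi'$ *twins* if all the pairs
$$\big(\Gamma(\pi_i,\pi_l),\Gamma(\pi'_i,\pi'_l)\big)\quad\text{and}\quad(\Delta\pi_i,\Delta\pi'_i)$$
are matched. The value $k=0$ is allowed.

**Lemma 3.** *Every $(x,x')\in Z_{d+2}$ is a limit of pairs $(y,y')$ at which there are twin submersions for which all elements of $P$ are matched. In particular, $(x,x')\in Z_j$ for every $j$.*

The proof is in Appendix A.3. There are at most $d$ algebraically independent features, so some layer adds no new one. From that layer on, the features near a generic point are functions of those already computed.

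By Lemma 1, $\overline{\mathcal A_{d+2}}\subset\overline{\mathcal N_{d+2}(\rho)}\subset\overline{\mathcal N(\rho)}\subset\overline{\mathcal A}$. By Lemma 3 applied to (2), and by Theorem 2, both ends of this chain equal the space described in Theorem 1. This proves the theorem.

## 3 The case of low dimension

We can now state our main result.

**Theorem 3.**

1. *If $d\le4$, then $\mathcal N_{d+2}(\rho)$ is dense in $\mathcal C_{\rm eq}(\mathcal K)$ for every $\mathcal K$.*
2. *If $d\ge5$, there are a set $\mathcal K$, made of two orbits of harmonics of degree four, and an invariant function $\mathcal K\to\{0,1\}$ whose distance to $\mathcal N(\rho)$ is $1/2$.*
3. *For every $d$, there is an open dense $\mathcal O$-stable set $\Omega\subset\mathcal U$ such that $\mathcal N_{d+2}(\rho)$ is dense in $\mathcal C_{\rm eq}(\mathcal K)$ whenever $\mathcal K\subset\Omega$.*

Part 1 makes no genericity, smoothness or bandwidth assumption on the signals. On $\mathbb S^2$, it says that the only continuous rotation-equivariant operators out of reach of isotropic networks are those that fail to commute with reflections.

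**Comparison with (Kumagai and Sannai, 2020).** That preprint states a general conversion theorem from fully connected networks to group CNNs, and lists spheres among its applications. The theorem asserts that a fully connected network is approximated by the output of a CNN at a base point. On a sphere this output is invariant under the stabilizer of the base point, while a fully connected network need not be. The conversion therefore does not settle our problem. Part 2 shows that no argument valid in all dimensions could prove universality with scalar features.

### 3.1 Sketch of proof of Theorem 3: a rigidity theorem for submersions

We must decide whether $(u,x)\sim(u',x')$ implies $(u',x')=(g\star u,gx)$ for some $g\in\mathcal O$. For signals in different orbits this is the separability condition of Keriven and Peyré (2019). For $u=u'$ it corresponds to their self-separability. Both follow from the next theorem.

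**Theorem 4 (Rigidity of twins).** *Let $\pi,\pi'$ be twin submersions into $\mathbb R^k$ at $(y,y')$. If $d\le4$ or $k\ge d-1$, there is $g\in\mathcal O$ such that $gy=y'$ and $\pi'\circ g=\pi$ near $y$.*

Twins are Riemannian submersions onto the same base, and their fibers have the same mean curvature. Under the stated hypotheses, the curvature equations of the sphere then determine the fibers up to an isometry. The proof is in Appendix B.

**Separability.** Combining Theorem 4 with Lemma 3 gives a global statement (Appendix A.4).

**Lemma 4.** *Let $(x,x')\in Z_{d+2}$. Suppose that $d\le4$, or that the first components of some $d$ elements of $P$ have independent gradients at some point. Then there is $g\in\mathcal O$ such that $gx=x'$ and $a'\circ g=a$ for all $(a,a')\in P$.*

Applied to (2), the lemma gives $(\Pi_\ell u'_i)\circ g=\Pi_\ell u_i$ for all $\ell$ and $i$, so $u'=g\star u$. Every equivariant $f$ then satisfies $f(u')(x')=f(u)(x)$, and part 1 follows from Theorem 1. Part 3 follows in the same way, because the gradient condition holds on an open dense set of signals (Appendix A.4).

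**The obstruction.** For $n=d+1\ge6$, write $z=(p,q,\zeta)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{n-6}$, and set
$$\sigma=|p|^2+|q|^2,\qquad F=\sigma^2-8\,|p\times q|^2.$$
For $n=6$, the level sets of $F$ form Cartan's isoparametric family with four principal curvatures (Cartan, 1940). We exploit the classical fact that its two extreme level sets have different shapes.

**Lemma 5.** *The polynomial $F$ is harmonic, and no $g\in\mathcal O$ satisfies $F\circ g=-F$. There are $x,x'\in\mathbb S$ such that every $f\in\mathcal N(\rho)$ satisfies $f(F)(x)=f(-F)(x')$ and $\int f(F)=\int f(-F)$.*

Here any further input channels are set to zero. The proof is in Appendix A.5. For part 2, take the function equal to $0$ on the orbit of $F$ and to $1$ on the orbit of $-F$. Every network makes an error of at least $1/2$, which the constant $1/2$ attains.

## 4 The case of Euclidean signals

A *radial network* on $\mathbb R^n$ has the form (1), with filters $v\mapsto\lambda v+K*v$, where $\lambda\in\mathbb R$ and $K$ is continuous, radial and compactly supported.

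In this section, $\mathcal K$ is a compact set of continuous signals supported in a common ball, and $D\subset\mathbb R^n$ is compact. A function $f$ on $\mathcal K\times D$ is *equivariant* if $f(u,x)=f(u',x')$ whenever some isometry $g$ of $\mathbb R^n$ satisfies $u'\circ g=u$ and $gx=x'$.

**Theorem 5.** *If $2\le n\le5$, every continuous equivariant function on $\mathcal K\times D$ is a uniform limit of radial networks. If $n\ge6$, this fails for some $\mathcal K$ and $D$.*

Radial filters thus suffice for images and for volumes. The proof, in Appendix A.6, shows that the network can locate the barycenter of $|u|^2$. It then applies Lemma 4 to the unit sphere around that point.

## 5 Conclusion

Depth compensates for isotropy on spheres of dimension at most four and in Euclidean spaces of dimension at most five, and both thresholds are sharp. Our results concern continuous domains and scalar channels. They give no bound on the width, so directional filters may still be more efficient, and quantifying this is a natural next step. We also do not know whether the depth $d+2$ is optimal.

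## A Proofs

### A.1 Proof of Lemma 1

An element of $\mathcal A_j$ has the form $\psi(\Pi_{\ell_1}a_1,\dots,\Pi_{\ell_r}a_r)$, where $\psi$ is a polynomial. The $a_i$ are input channels if $j=1$, and belong to $\mathcal A_{j-1}$ otherwise. In the second case we approximate them, by induction, by networks with $j-1$ hidden layers run in parallel.

On a compact neighborhood of the range of its arguments, $\psi(t)$ is a uniform limit of finite sums $\sum_s\lambda_s\rho(\langle w_s,t\rangle+b_s)$ (Pinkus, 1999, Theorem 3.1). Substituting such a sum adds one hidden layer with band-limited filters. This proves the first claim.

The closed algebra $\overline{\mathcal A}$ is stable under composition with $\rho$, by polynomial approximation. By (H1), every filter maps $\mathcal A$ into itself, and hence $\overline{\mathcal A}$ into itself. By (H3), $\overline{\mathcal A}$ contains the input channels. It therefore contains every network. ∎

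### A.2 Proof of Lemma 2

For $(a,a')\in P_j$ and $p\ge0$, convolution with the kernel $t^p$ gives an element of $P_{j+1}$. Hence
$$\int\langle x,y\rangle^p\,a(y)\,dy=\int\langle x',y\rangle^p\,a'(y)\,dy.$$
Take $(a_1,a_1'),\dots,(a_r,a_r')\in P_j$. Since $P_j$ is an algebra, the maps
$$y\mapsto(\langle x,y\rangle,a_1(y),\dots,a_r(y))\quad\text{and}\quad y\mapsto(\langle x',y\rangle,a'_1(y),\dots,a'_r(y))$$
push the uniform measure to two compactly supported measures with equal moments. These measures coincide. So do their supports, which are the images of the two maps.

For fixed $y$, the points $y'$ at which the second map takes the value of the first at $y$ thus form a non-empty compact set. As the finite family varies, these sets have the finite intersection property, so they have a common point. The argument is symmetric in the two components. ∎

### A.3 Proof of Lemma 3

**Choice of a layer.** By Lemma 2, the two components of an element of $P_{d+1}$ have the same range. An element of $P_{d+1}$ therefore vanishes as soon as its first component does.

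If $a_1,\dots,a_k\in\mathrm{Pol}$ are algebraically independent, then $\det(\Gamma(a_i,a_l))\neq0$ in $\mathrm{Pol}$. Otherwise, by Sard's theorem, the image of $(a_1,\dots,a_k)$ would be a semialgebraic null set, and so would lie in the zero set of a non-zero polynomial.

For $j\le d+1$, let $k_j$ be the largest number of algebraically independent elements of $P_j$. The two previous paragraphs give $k_j\le d$. If $k_1=0$, the elements of $P_1$ take finitely many values, so $P$ consists of the multiples of $(1,1)$ and $k_2=0$. Otherwise $1\le k_1\le\dots\le k_{d+1}\le d$. In both cases there is $j\le d$ with $k_j=k_{j+1}=:k$.

Choose algebraically independent elements $(\pi_i,\pi_i')\in P_j$, for $i\le k$. The determinant $(\delta,\delta')$ of their matrix of $\Gamma$-products is a non-zero element of $P_{j+1}$.

**Choice of points.** Let $(h,h')$ range over a countable linear basis of $P_{j+1}$. Since $k_{j+1}=k$, there is a non-zero polynomial $Q_h(t,s)$ with
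$$Q_h(\pi,h)=0,\qquad Q_h(\pi',h')=0.$$
Take it of minimal degree in $s$. This degree is positive by independence, and $\partial_sQ_h(\pi,h)\ne0$ by minimality. Let $Y$ be the set of points where $\delta$ and all the functions $\partial_sQ_h(\pi,h)$ are non-zero. It has full measure.

For $y\in Y$, Lemma 2 gives $y'$ with $(y,y')\in Z_{d+1}$ and $\langle x',y'\rangle=\langle x,y\rangle$. As $y\to x$ within $Y$, we have $y'\to x'$.

**Matching.** The functions $\pi_i$, $h$, $\delta$ and $\partial_sQ_h(\pi,h)$ take at $y$ the same values as their primed versions at $y'$, because these pairs lie in $P_{j+1}\subset P_{d+1}$. Thus $\pi,\pi'$ are submersions near $y,y'$. Near $(\pi(y),h(y))$, the equation $Q_h=0$ has a unique solution $s=\psi_h(t)$, and it is smooth. It follows that $h=\psi_h\circ\pi$ and $h'=\psi_h\circ\pi'$ locally.

So every element of $P_{j+1}$ is matched. As $P_{j+1}$ contains $\Delta P_j$ and $\Gamma(P_j,P_j)$, the submersions are twins. The chain rule
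$$\Delta(\psi\circ\pi)=\sum_{i,l}(\partial_i\partial_l\psi)(\pi)\,\Gamma(\pi_i,\pi_l)+\sum_i(\partial_i\psi)(\pi)\,\Delta\pi_i\tag{3}$$
shows that the matched pairs of polynomials form an algebra stable under $\Delta$. By (H2) it is stable under every $\Pi_\ell$. It contains $P_1$, hence $P$.

Matched pairs agree at $(y,y')$, and letting $y\to x$ gives the last assertion. ∎

### A.4 Proof of Lemma 4 and construction of $\Omega$

Take $(y,y')$ and twins $\pi,\pi'$ as in Lemma 3. Under the gradient hypothesis we have $k=d$. Otherwise the Gram determinant of the $d$ gradients would vanish near $y$, and hence everywhere. So Theorem 4 applies under either hypothesis, and gives $g_y\in\mathcal O$ with $g_yy=y'$ and $\pi'\circ g_y=\pi$ near $y$.

Every $(a,a')\in P$ is matched, so $a'\circ g_y=a$ near $y$, and everywhere by analyticity. Let $(y,y')\to(x,x')$ and take a limit point $g$ of the $g_y$ in the compact group $\mathcal O$. This proves Lemma 4.

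For part 3 of Theorem 3, define elements of $\mathcal A$ by
$$a_1(u)=(\Pi_0+\Pi_2)u_1,\qquad a_{j+1}=\tfrac14\Gamma(a_1,a_j)+a_1a_j,\qquad\delta=\det\big(\Gamma(a_i,a_l)\big)_{i,l\le d}.$$
The set $\Omega=\{u:\delta(u)\ne0\}$ is open and $\mathcal O$-stable, and the gradient hypothesis holds for (2) when $u\in\Omega$.

Let $u^0$ have first channel $\sum_i\lambda_iz_i^2$, with distinct $\lambda_i$. By induction, $a_j(u^0)=\sum_i\lambda_i^jz_i^2$. Since the Vandermonde matrix is invertible, $\delta(u^0)(y)\neq0$ at any point $y$ with no zero coordinate. For any $u$, the function $t\mapsto\delta((1-t)u+tu^0)(y)$ is then a non-zero polynomial. Hence $\Omega$ is dense. ∎

### A.5 Proof of Lemma 5

Write $\Delta_0,\Gamma_0$ for the operators of $\mathbb R^n$. If $a$ is homogeneous of degree $r$, then
$$\Gamma_0(|z|^2,a)=2ra,\qquad\Delta(a|_{\mathbb S})=\big(\Delta_0a-r(r+n-2)a\big)|_{\mathbb S}.\tag{4}$$
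The function $h=|p\times q|^2=|p|^2|q|^2-\langle p,q\rangle^2$ satisfies $\Delta_0h=4\sigma$ and $\Gamma_0(h,h)=4\sigma h$. Hence
$$\Delta_0\sigma=12,\quad\Delta_0F=0,\quad\Gamma_0(\sigma,\sigma)=4\sigma,\quad\Gamma_0(\sigma,F)=8F,\quad\Gamma_0(F,F)=16\sigma^3.$$
These identities remain true when $F$ is replaced by $-F$. By the chain rule (3), the algebra
$$R_0=\big\{\big(\psi(|z|^2,\sigma,F),\ \psi(|z|^2,\sigma,-F)\big):\psi\text{ polynomial}\big\}$$
is therefore stable under $\Delta_0$.

By (4), its restriction to $\mathbb S$ is stable under $\Delta$, and so under all filters, by (H1) and (H2). The uniform closure of this restriction is stable under filters and under $\rho$. It therefore contains $(f(F),f(-F))$ and $(\Pi_0f(F),\Pi_0f(-F))$ for every network $f$.

Since $|p\times q|\le\sigma/2$, we have on $\mathbb S$
$$\{F=1\}=\{\zeta=0,\ p\times q=0\},\qquad\{F=-1\}=\{\zeta=0,\ |p|=|q|,\ \langle p,q\rangle=0\}.$$
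Take $x$ in the first set and $x'$ in the second. Then $\sigma(x)=\sigma(x')=1$, so every pair in $R_0$ agrees at $(x,x')$. This gives both equalities.

Finally, the first set contains the great $2$-sphere $\{q=0,\zeta=0\}$. A great $2$-sphere in the second set would span a graph $q=Jp$, with $J$ both orthogonal and skew-symmetric on $\mathbb R^3$. No such $J$ exists. The two sets are thus not congruent, so $F\circ g\neq-F$ for all $g$. ∎

### A.6 Proof of Theorem 5

As in Lemma 1, one hidden layer approximates any continuous function of finitely many filtered features. This includes the identity, so depths can be equalized. The closure of the radial networks, for locally uniform convergence on $\mathcal K\times\mathbb R^n$, is thus a unital algebra. It contains the input channels and is stable under filters.

**The case $n\le5$.** By Theorem 2, it suffices to show that two pointed signals $(u,x)$ and $(u',x')$ that no network separates are related by an isometry. Networks commute with translations. We may therefore translate each pointed signal so that $\int z|u|^2=\int z|u'|^2=0$.

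Let $\mathcal B$ be the locally uniform closure of the pairs $(f(u),f(u'))$. It is a unital algebra stable under filters, it contains each $(u_i,u_i')$, and its elements agree at $(x,x')$. Let $R\subset\mathcal B$ be the subalgebra of pairs of polynomials. It has two properties.

- It is stable under $\Delta_0$, hence under $\Gamma_0$. Indeed, if $K_\varepsilon$ is a radial probability kernel rescaled by $\varepsilon$, then $\varepsilon^{-2}(K_\varepsilon*a-a)$ tends to a fixed positive multiple of $\Delta_0a$.
- It contains $(|\cdot|^{2r}*v,\ |\cdot|^{2r}*v')$ for every compactly supported $(v,v')\in\mathcal B$ and every integer $r\ge0$. This follows by truncating the kernel.

Take $(v,v')=(|u|^2,|u'|^2)$. The case $r=0$ shows that the two have the same mass $\mu$. If $\mu=0$, both signals vanish and a translation relates them. Otherwise, the case $r=1$ gives a pair whose components are $\mu|z|^2$ plus constants. Its $\Gamma_0$-square shows that $(|z|^2,|z|^2)\in R$. In particular $|x|=|x'|$.

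By the first identity in (4), $R$ is spanned by pairs that are homogeneous of a common degree. By the second, its restriction $P_1$ to $\mathbb S^{n-1}$ is stable under $\Delta$. So $P_j=P_1$ and $Z_j=Z_1$ for all $j$.

If $x\ne0$, then $(x/|x|,x'/|x'|)\in Z_1$. Suppose instead that $x=x'=0$. The spherical mean of a homogeneous polynomial $a$ of degree $r$ is zero for odd $r$, and is a fixed multiple of $\Delta_0^{r/2}a(0)$ for even $r$. So $\int a=\int a'$ for all pairs in $P_1$, and the moment argument of Appendix A.2 shows that $Z_1\neq\emptyset$.

In both cases, Lemma 4 with $d=n-1$ gives $g\in O(n)$ with $gx=x'$ and $a'\circ g=a$ for all pairs in $P_1$. By homogeneity, the same holds for all pairs in $R$. Thus $|\cdot|^{2r}*(u-u'\circ g)=0$ for all $r$. Summing the exponential series gives $e^{-|\cdot|^2}*(u-u'\circ g)=0$, and the Fourier transform gives $u=u'\circ g$.

**The case $n\ge6$.** Let $u=\chi(|z|^2)F$, where $\chi$ is continuous and compactly supported, with $\chi(1)=1$. A radial filter acts on polynomials of bounded degree as a polynomial in $\Delta_0$, by Pizzetti's formula. The locally uniform closure of $R_0$ is therefore stable under all layers, and it contains $(u,-u)$. So no network separates $(u,x)$ from $(-u,x')$, with $x,x'$ as in Lemma 5.

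An isometry taking $u$ to $-u$ would fix the barycenter of $u^2$, which is the origin. This contradicts Lemma 5. On $\{u,-u\}\times\{x,x'\}$, the indicator of the signal $u$ is thus equivariant, and it cannot be approximated. ∎

## B Rigidity of twins: proof of Theorem 4

The case $k=0$ is trivial. Let $k\ge1$, and let $m=d-k$ be the dimension of the fibers. The matched matrix $\Gamma(\pi_i,\pi_l)$ is the inverse of a Riemannian metric on a small ball $B\subset\mathbb R^k$, for which $\pi$ and $\pi'$ are both Riemannian submersions. We shrink their domains so that the fibers are connected. Let $\Lambda,\Lambda'$ be the fibers through $y,y'$.

Every construction below is made on both sides, and a quantity is called matched if the resulting pair is. Matched quantities are constant on fibers and take the same value on $\Lambda$ and $\Lambda'$.

Superscripts $v$ and $h$ denote vertical and horizontal parts. The letter $W$ denotes a vertical field, and $X,Y$ denote horizontal lifts of fields on $B$. Set
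$$S_XW=(\nabla_WX)^v,\qquad A_XY=(\nabla_XY)^v.$$
Let $e_1,\dots,e_k$ lift an orthonormal frame of $B$, and write $S_r=S_{e_r}$. We use the following standard facts (O'Neill, 1966; Gromoll and Walschap, 2009, Chapter 1).

- $S$ and $A$ are tensors, $S_X$ is symmetric, and $A_XY=-A_YX$.
- $[X,W]$ is vertical, and $\nabla_WX=S_XW-A_X^*W$.
- $(\nabla_XY)^h$ lifts the covariant derivative of $B$, and geodesics with horizontal initial velocity project to geodesics.
- For orthonormal $X,Y$, the sectional curvature of $B$ is $1+3|A_XY|^2$.

We also use the two curvature identities (6) and (7), which are proved in Appendix C.

**Lemma 6.** *The functions $|A_XY|^2$, $\operatorname{tr}S_X$ and $\operatorname{tr}S_X^2$ are matched. If $k=1$, so is $\operatorname{tr}S_1^3$.*

*Proof.* The first claim follows from the curvature formula above. Next, $X=\sum_i\varphi_i\nabla\pi_i$ with matched $\varphi_i$, so $\operatorname{div}X=\sum_i(\Gamma(\varphi_i,\pi_i)+\varphi_i\Delta\pi_i)$ is matched. Hence so is
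$$\operatorname{tr}S_X=\operatorname{div}X-\sum_r\langle\nabla_{e_r}X,e_r\rangle.$$
Taking the trace of (6) with $Y=X$ and $Z=(\nabla_XX)^h$ gives
$$\operatorname{tr}S_X^2=-X(\operatorname{tr}S_X)+\operatorname{tr}S_Z+\sum_r|A_Xe_r|^2-m|X|^2,$$
which is matched. If $k=1$, then (6) reads $\nabla^v_{e_1}S_1+S_1^2=-\mathrm{Id}$. Multiplying by $S_1$ and taking the trace gives $\operatorname{tr}S_1^3=-\operatorname{tr}S_1-\frac12e_1(\operatorname{tr}S_1^2)$. ∎

An *adapted frame* at $z$ is an orthogonal matrix $E=(z,e_1,\dots,e_k,f_1,\dots,f_m)$, where the $f_i$ are vertical. Along a curve in a fiber with velocity $W$, the matrix $E^{-1}\dot E$ is skew-symmetric. Up to sign, its non-zero entries are
$$\langle W,f_i\rangle,\qquad\langle A_{e_r}e_s,W\rangle,\qquad\langle S_rW,f_i\rangle,\qquad\langle\nabla_Wf_i,f_j\rangle.\tag{5}$$
Given an adapted frame at $y$ and a small $w\in\mathbb R^m$, we build a curve of frames in $\Lambda$ with $W=\sum_iw_if_i$ in one of two ways:

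- **(a)** extend the $f_i$ to a frame field on $\Lambda$, and follow the flow of $\sum_iw_if_i$;
- **(b)** follow a geodesic of $\Lambda$, and move the $f_i$ by parallel transport in $\Lambda$.

**Lemma 7.** *Suppose that, for all small $w$, such curves in $\Lambda$ and $\Lambda'$ have the same coefficients (5). Then the conclusion of Theorem 4 holds.*

*Proof.* Let $g=E'(0)E(0)^{-1}$, which does not depend on $w$. Uniqueness for linear differential equations gives $E'(t)=gE(t)$. The endpoints at time $1$ fill a neighborhood of $y$ in $\Lambda$, by the inverse function theorem. On this neighborhood, $g$ therefore maps $\Lambda$ into $\Lambda'$, and maps each $e_r$ to its counterpart.

For such a point $z$ and a small horizontal vector $X$ at $z$, the geodesics with initial velocities $X$ and $gX$ project to the same geodesic of $B$. Hence $\pi'(g\exp_zX)=\pi(\exp_zX)$. The points $\exp_zX$ fill a neighborhood of $y$ in $\mathbb S$. ∎

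**Lemma 8.** *If $k=m=2$, then $A=0$.*

*Proof.* Suppose that $\xi=A_{e_1}e_2$ is non-zero on an open set, which we take small and with connected fibers. Call a function *basic* if it is constant on these fibers. Derivatives of basic functions along $e_r$ are basic.

By Lemma 6, $\alpha=|\xi|$ is basic. Complete $f_1=\xi/\alpha$ to a vertical orthonormal frame $f_1,f_2$. The two components of (7) are
$$e_r(\alpha)=-2\alpha\langle S_rf_1,f_1\rangle,\qquad\langle\nabla_{e_r}f_1,f_2\rangle=-2\langle S_rf_1,f_2\rangle.$$
Thus $\langle S_rf_1,f_1\rangle$ is basic. Since $\operatorname{tr}S_r$ and $\operatorname{tr}S_r^2$ are basic, so are $\langle S_rf_2,f_2\rangle$ and $\langle S_rf_1,f_2\rangle^2$. By continuity on connected fibers, $\langle S_rf_1,f_2\rangle$ is basic, and hence so is $\langle\nabla_{e_r}f_1,f_2\rangle$.

Since $A_{e_1}A_{e_2}^*=0$, identity (6) with $X=e_1$ and $Y=e_2$ gives
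$$\nabla^v_W\xi=\big(\nabla^v_{e_1}S_2-S_Z+S_2S_1\big)W.$$
By the previous paragraph, the operator on the right has basic entries in the frame $f_1,f_2$. So $\langle\nabla_{f_j}f_1,f_2\rangle$ is basic for $j=1,2$.

For $W=f_j$, all the coefficients (5) are now constant on a fiber. On that fiber, $dE(f_j)=EM_j$ with constant skew-symmetric matrices $M_1,M_2$. Differentiating again gives $E[M_1,M_2]=dE([f_1,f_2])$, so $[M_1,M_2]$ lies in the span of $M_1,M_2$. A commutator is orthogonal to both of its factors for the trace form, which is definite on skew-symmetric matrices. Hence $[M_1,M_2]=0$.

Fix a point $z$ of the fiber and set $N_j=EM_jE^{-1}$ there. These commuting skew-symmetric matrices satisfy
$$N_jz=f_j,\qquad\langle N_1e_1,e_2\rangle=\langle\nabla_{f_1}e_1,e_2\rangle=-\alpha.$$
They preserve an orthogonal splitting $\mathbb R^5=\mathbb C\oplus\mathbb C\oplus\mathbb R$, acting by imaginary scalars on each plane and by zero on the line. After rotating the planes, we may assume that $z\in\Sigma=\mathbb R\oplus\mathbb R\oplus\mathbb R$. Each $N_j$ maps $\Sigma$ into the plane $\Sigma^\perp$, so $f_1,f_2$ span $\Sigma^\perp$. Then $e_1,e_2\in\Sigma$, and $\langle N_1e_1,e_2\rangle=0$. This contradicts $\alpha>0$. ∎

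*Proof of Theorem 4.* We check the hypothesis of Lemma 7. For $m=0$ there is nothing to check.

**Fibers of dimension one.** Let $f_1$ be a unit tangent field to the fiber. Then $\langle S_rf_1,f_1\rangle=\operatorname{tr}S_r$ is matched. Consider the bilinear form $\omega_z$ on $\mathbb R^k$ with entries $\langle A_{e_r}e_s,f_1\rangle(z)$. By Lemma 6, its square, as a polynomial, is the same for all $z\in\Lambda$ and all $z\in\Lambda'$. So $\omega_z$ is determined up to one global sign, and by continuity it is constant on each fiber. After reversing $f_1$ on $\Lambda'$ if necessary, construction (a) gives the same coefficients on both sides.

This settles $k\ge d-1$. For $d\le4$, the remaining cases are $(k,m)=(1,2)$, $(1,3)$ and $(2,2)$.

**Common features of the remaining cases.** We have $A=0$, by skew-symmetry when $k=1$ and by Lemma 8 when $k=2$. The $e_r$ are thus parallel normal fields along $\Lambda$. By the Codazzi equation, the tensor
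$$C_r(W_1,W_2,W_3)=\langle(\nabla^\Lambda_{W_1}S_r)W_2,W_3\rangle$$
is totally symmetric. By Lemma 6, the eigenvalues $\lambda_i$ of $S_r$ are constant on $\Lambda$, and are the same on $\Lambda'$. Differentiating $S_rf_i=\lambda_if_i$ in a local orthonormal eigenframe gives
$$C_r(W,f_i,f_j)=(\lambda_i-\lambda_j)\langle\nabla_Wf_i,f_j\rangle.$$
By symmetry, $C_r$ vanishes whenever two of its arguments lie in the same eigenspace.

**At most two distinct eigenvalues.** Suppose this holds for each $S_r$, as it always does when $m=2$. Among any three eigenvectors, two share an eigenspace. Hence $C_r=0$, and $S_r$ is parallel along $\Lambda$ and $\Lambda'$. With construction (b), it remains to choose initial frames in which the $S_r$ have the same matrices on both sides.

If $k=1$, we diagonalize $S_1$. If $k=m=2$, then $\operatorname{tr}S_r$ and, by polarization, $\operatorname{tr}(S_rS_s)$ are matched. The traceless parts of $S_1,S_2$ on the two sides thus differ by an isometry of the plane of traceless symmetric $2\times2$ matrices. Conjugation by $O(2)$ realizes every such isometry, which gives the required frames.

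**Three distinct eigenvalues.** Here $(k,m)=(1,3)$. Take an eigenframe field and set $\tau=C_1(f_1,f_2,f_3)$. The coefficient $\langle\nabla_{f_l}f_i,f_j\rangle$ vanishes unless $i,j,l$ are distinct. Up to skew-symmetry, the remaining coefficients are
$$\kappa_1=\langle\nabla_{f_1}f_2,f_3\rangle=\frac{\tau}{\lambda_2-\lambda_3},\quad\kappa_2=\langle\nabla_{f_2}f_3,f_1\rangle=\frac{\tau}{\lambda_3-\lambda_1},\quad\kappa_3=\langle\nabla_{f_3}f_1,f_2\rangle=\frac{\tau}{\lambda_1-\lambda_2}.$$
They satisfy $\kappa_1\kappa_2+\kappa_2\kappa_3+\kappa_3\kappa_1=0$, and $[f_1,f_2]=(\kappa_1+\kappa_2)f_3$. Computing the curvature of $\Lambda$ on the plane $(f_1,f_2)$, first by the Gauss equation and then from its definition, we get
$$1+\lambda_1\lambda_2=-\kappa_1\kappa_2+(\kappa_1+\kappa_2)\kappa_3=\frac{2\tau^2}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}.$$
So $\tau$ is constant, and $\tau^2$ is the same on both sides. After reversing $f_3$ on $\Lambda'$ if necessary, $\tau$ itself is the same. Construction (a) then gives equal coefficients. ∎

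## C Additional technical lemma

We derive the two curvature identities used above. They are special cases of O'Neill's equations.

**Lemma 9.** *With the notation of Appendix B and $Z=(\nabla_XY)^h$,*
$$(\nabla^v_XS_Y)W-S_ZW+S_YS_XW-A_XA_Y^*W-\nabla^v_W(A_XY)=-\langle X,Y\rangle W,\tag{6}$$
*where $(\nabla_X^vS_Y)W=\nabla_X^v(S_YW)-S_Y\nabla_X^vW$. If $k=2$ and $\xi=A_{e_1}e_2$, then*
$$\nabla^v_{e_r}\xi=-2S_r\xi,\qquad r=1,2.\tag{7}$$

*Proof.* For all fields $U,V,Y$ on the unit sphere,
$$\nabla_U\nabla_VY-\nabla_V\nabla_UY-\nabla_{[U,V]}Y=\langle V,Y\rangle U-\langle U,Y\rangle V.\tag{8}$$
Take $U=X$ and $V=W$. We have $\nabla_WY=S_YW-A_Y^*W$, $\nabla_XY=Z+A_XY$ and $[X,W]=\nabla_X^vW-S_XW$. The three derivatives on the left of (8) therefore have vertical parts
$$\nabla_X^v(S_YW)-A_XA_Y^*W,\qquad S_ZW+\nabla_W^v(A_XY),\qquad S_Y\nabla_X^vW-S_YS_XW.$$
This gives (6).

For (7), there are functions $\mu,\nu$ such that
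$$\nabla_{e_1}e_1=\mu e_2,\quad\nabla_{e_1}e_2=-\mu e_1+\xi,\quad\nabla_{e_2}e_1=\nu e_2-\xi,\quad\nabla_{e_2}e_2=-\nu e_1.$$
Hence $[e_1,e_2]=-\mu e_1-\nu e_2+2\xi$. Take $U=Y=e_1$ and $V=e_2$ in (8). The right side is horizontal, and the three derivatives on the left have vertical parts
$$\nu\xi-\nabla^v_{e_1}\xi,\qquad0,\qquad\nu\xi+2S_1\xi.$$
This gives (7) for $r=1$. Exchanging $e_1$ and $e_2$ gives it for $r=2$. ∎
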